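\documentclass[10pt]{article}
\usepackage[paper=letterpaper,centering,margin=1.0in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bydef}{\stackrel{\rm def}{=}}

\title{Control of parallel non-observable queues:\\ generic rationality of the optimal routing proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher routes a renewal stream of jobs, whose inter-arrival times have an exponential moment, to $R$ heterogeneous first-come-first-served queues that it cannot observe. We study the proportions of jobs that an exactly optimal policy sends to the queues, for any finite $R$ and any stable load. We prove that, for an open and dense set of service-time distributions with finite variance (in the quadratic Wasserstein metric), all the policies that minimize the mean waiting time have the same proportions, and that these proportions are \emph{rational} and \emph{locally constant}. We also prove a measure-theoretic counterpart. Fix service-time distributions with an exponential moment, assume that no queue is fully deterministic, and charge a toll for each job sent to each queue. Then the optimal proportions are rational and locally constant outside a closed set of tolls of Hausdorff dimension at most $R-1$. Thus, they form a complete devil's staircase in any dimension. No balanceability assumption is needed. Whether the optimal policy itself is generically periodic remains open for $R\ge3$.
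\end{abstract}

\section{Introduction}

When a dispatcher receives no feedback from its servers, its routing rule is just an infinite word whose $n$-th letter is the destination of the $n$-th job. We ask what the best words look like in the following setting:
\begin{itemize}
\item The dispatcher knows only the distributions of the inter-arrival and service times;
\item The queues work in parallel and may all be different;
\item Each queue serves its jobs in order of arrival.
\end{itemize}

It is customary to split this problem in two; see \cite{AGH03,AGN}:
\begin{itemize}
\item[\emph{i)}] For each vector $q$ of long-run proportions, find the least mean waiting time $\beta(q)$ of a policy with these proportions;
\item[\emph{ii)}] Minimize $\beta(q)$ over $q$.
\end{itemize}
Step \emph{i)} is solved when a balanced sequence with proportions $q$ exists, because such a sequence is optimal \cite{Hajek,AGH00}. This always happens with two queues, and rarely with more. Anselmi, Gaujal and Nesti \cite{AGN} avoid this obstacle by replicating each queue $k$ times. For rational $q$, they exhibit periodic policies that become optimal as $k\to\infty$, and in this limit step \emph{ii)} becomes a convex program over D/GI/1 queues.

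Little is known about step \emph{ii)} in a finite system. Periodic policies have rational proportions, so a first question is whether the optimal $q$ is rational. Rationality is an assumption in \cite{AGN}, supported there by the special cases in \cite[Theorem~32]{AGH03} and \cite{Laan}. For two exponential queues with Poisson arrivals, Gaujal, Hyon and Jean-Marie \cite{GHJ} compute the optimal balanced sequence and observe that its proportions depend on the parameters in a fractal way. With three or more stochastic queues there is no candidate for the optimal policy and no formula for $\beta$, and we are not aware of any general result on the arithmetic of its minimizers.

Similar questions arise in two other fields. In one-dimensional lattice gases with a convex pair interaction, the ground-state density is rational and locally constant for almost every chemical potential \cite{BB}. This is called a \emph{complete devil's staircase}. It is also known for certain non-convex interactions \cite{JM}, and these results use a description of the ground states. In ergodic optimization, typical potentials are optimized by periodic orbits \cite{Contreras,BZ,GSZ}. These theorems perturb the potential inside a large function space. They do not apply here, where one can only change service-time distributions or finitely many prices.

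\subsection{Contribution}

We show that rational, locally constant optimal proportions are the rule, whatever the number of queues. All our results assume renewal arrivals whose inter-arrival times have an exponential moment.

First, we allow a toll $d_r$ for each job sent to queue $r$. It can model a network latency or a price. For light-tailed service times, and excluding fully deterministic queues, Theorem~\ref{th:tolls} states that the optimal proportions are rational and locally constant outside a closed set of tolls of Hausdorff dimension at most $R-1$. If only one toll varies, the share of the corresponding queue is rational and locally constant outside a set of dimension zero. The proof does not identify the optimal policy. It compares two rates: policies of period at most $L$ approach the optimal cost faster than any power of $L$ (Theorem~\ref{th:periodic}), while they have only polynomially many vectors of proportions.

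Second, we treat the original criterion, the mean waiting time with no tolls. Theorem~\ref{th:generic} states that the optimal proportions are rational and locally constant on an open and dense set of service-time distributions with finite variance. For density, we show that very rare and very long jobs act as tolls. The difficulty is that they do so only approximately, whereas the conclusion is exact. We resolve it with a stability property that rests on an entropy argument, and the same property gives openness.

Section~\ref{sec:model} describes the model and states Theorem~\ref{th:periodic}. Section~\ref{sec:main} states Theorems~\ref{th:tolls} and~\ref{th:generic}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Parallel queueing model}
\label{sec:model}

There are $R\ge2$ single-server queues with infinite buffers, indexed by $A\bydef\{1,\dots,R\}$. They are initially empty and first-come-first-served. The inter-arrival times $T_1,T_2,\dots$ at the dispatcher are i.i.d.\ and non-negative. Throughout the paper their distribution is fixed and satisfies
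\[
\E T_1=1,\qquad \E e^{\theta T_1}<\infty\quad\text{for some }\theta>0 .
\]
This includes Poisson and deterministic arrivals. The service times $S_{1,r},S_{2,r},\dots$ at queue $r$ are i.i.d.\ with distribution $F_r$ on $[0,\infty)$ and mean $1/\mu_r>0$. All these sequences are independent.

Let $\F$ be the set of all $F=(F_1,\dots,F_R)$ with finite second moments and $\sum_r\mu_r>1$. We give it the metric
\[
\mathrm{dist}(F,F')\bydef\max_r\,\inf\big\{\|S-S'\|_{L^2}:\ S\sim F_r,\ S'\sim F'_r\big\}.
\]
We call $F\in\F$ \emph{light} if, for every $r$, $F_r$ has an exponential moment and $\Var\,T_1+\Var\,S_{1,r}>0$.

A \emph{policy} is any map $\pi:\mathbb N\to A$. It \emph{has proportions} $q$ if, for every $r$, the fraction of the first $n$ jobs that it sends to queue $r$ tends to $q_r$. Let $W_j(\pi)$ be the waiting time of job $j$. For a vector of \emph{tolls} $d\in\R^R$, let
\[
J_n(\pi,d)\bydef\sum_{j=1}^n\big(\E W_j(\pi)+d_{\pi(j)}\big),\qquad
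J(\pi,d)\bydef\limsup_{n\to\infty}\frac{J_n(\pi,d)}n,\qquad
J^*(d)\bydef\inf_\pi J(\pi,d).
\]
A policy is \emph{optimal} if it attains $J^*(d)$. The choice $d=0$ gives the mean waiting time, and $d_r=1/\mu_r$ gives the mean response time. Let $J^*_L(d)$ be the least value of $J(\pi,d)$ over the periodic policies with period at most~$L$.

\begin{theorem}
\label{th:periodic}
Let $F$ be light and $d\in\R^R$.
\begin{itemize}
\item[i)] There is $C<\infty$ such that every policy satisfies $J_n(\pi,d)\ge nJ^*(d)-C$ for all $n$, and some policy satisfies $J_n(\pi,d)\le nJ^*(d)+C$ for all $n$.
\item[ii)] For every $\alpha>0$, $J^*_L(d)-J^*(d)=o(L^{-\alpha})$ as $L\to\infty$.
\end{itemize}
\end{theorem}

\subsection{Discussion}

\begin{itemize}
\item We optimize over all policies. They are not assumed to be periodic or to have proportions.
\item For H\"older potentials on a full shift, part \emph{ii)} follows from the work of Bressaud and Quas \cite{BQ}. The waiting time is not such a potential, since it is unbounded and discontinuous. Most of the proof of Theorem~\ref{th:periodic} serves to show that optimal words do not overload a queue, even for a long finite time.
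\item The constants in Theorem~\ref{th:periodic} depend on $F$ and $d$. We do not claim that the rate in \emph{ii)} is uniform in $d$.
\end{itemize}

\section{Main results}
\label{sec:main}

\subsection{Locked proportions}

\begin{definition}
The pair $(F,d)$ is \emph{locked at} $q$ if $J^*(d')=J^*(d)+q\cdot(d'-d)$ for all $d'$ in a neighborhood of $d$.
\end{definition}

In this case, for all $d'$ near $d$, optimal policies exist and \emph{all} of them have proportions $q$; see Lemma~\ref{lm:measures} and the comment after it. Moreover, the objective of step \emph{ii)} has a corner at $q$. Indeed, from $\beta(q')+d'\cdot q'\ge J^*(d')$ we get, for some $\delta>0$ and all $q'$,
\[
\beta(q')+d\cdot q'\ \ge\ J^*(d)+\delta\|q'-q\|_1 .
\]

For a finite word $v$, let $|v|$ be its length and $|v|_r$ its number of letters $r$. A \emph{factor} of a sequence is a block of consecutive letters. A finite or infinite sequence has \emph{discrepancy at most $B$} with respect to $q$ if $\big||v|_r-q_r|v|\big|\le B$ for all its factors $v$ and all $r$.

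\subsection{Rationality for almost all tolls and for generic service times}

Let $\one_I\in\R^R$ be the indicator vector of $I\subseteq A$.

\begin{theorem}
\label{th:tolls}
Let $F$ be light.
\begin{itemize}
\item[i)] Let $d\in\R^R$, and let $I_1,\dots,I_m$ be disjoint non-empty sets of queues. Outside a closed subset of $\R^m$ of Hausdorff dimension at most $m-1$, the function
\[
\Phi(t)\bydef J^*\big(d+t_1\one_{I_1}+\dots+t_m\one_{I_m}\big)
\]
is locally affine with a rational gradient, and every optimal policy sends the proportion $\partial_i\Phi(t)$ of the jobs to $I_i$.

In particular, $(F,d)$ is locked at a rational vector for all $d$ outside a closed subset of $\R^R$ of Hausdorff dimension at most $R-1$.
\item[ii)] If $(F,d)$ is locked at $q$, there is $B<\infty$ such that, for every $n$, every routing of $n$ jobs that minimizes $J_n(\cdot,d)$ has discrepancy at most $B$ with respect to $q$.
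\end{itemize}
\end{theorem}

No genericity is required of $F$. Thus, the theorem covers exponential servers, and it covers the replicated system of \cite{AGN} for each finite $k$, with the $I_i$ equal to the types of queues. Its proof also applies to any H\"older potential on a full shift in place of the waiting time. It then shows that the concentration of curvature at corners, which Bochi \cite[Section~2]{Bochi} suggests is typical of rotation sets, always occurs when the other coordinates are letter frequencies.

Theorem~\ref{th:tolls} says nothing about one prescribed toll such as $d=0$. The next theorem deals with that case.

\begin{theorem}
\label{th:generic}
There is an open and dense set $\mathcal U\subseteq\F$ such that, for every $F\in\mathcal U$, the pair $(F,0)$ is locked at a rational vector $q(F)$, and some optimal policy has bounded discrepancy with respect to $q(F)$. The map $F\mapsto q(F)$ is locally constant on $\mathcal U$.
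\end{theorem}

Hence, on $\mathcal U$, small changes of the arrival rate, of the speeds of the servers or of the shapes of the service-time distributions do not change the optimal proportions at all. The changes may introduce heavy tails, provided that they are small in mean square.

If the locked vector is balanceable, the optimality of balanced sequences \cite{Hajek,AGH00} turns both theorems into statements that a periodic policy is exactly optimal. This is always the case for $R=2$. For $R\ge3$ we obtain an optimal policy whose job counts stay within a constant of those of a periodic policy, but we do not prove that it is periodic.

\section{Proofs}
\label{sec:proofs}

Let $\sigma$ be the shift on $A^\Z$, so that $(\sigma x)_j=x_{j+1}$. We regard $x_0$ as the destination of the current job. Two sequences \emph{share their last $n$ letters} if they agree on the coordinates $-n+1,\dots,0$. A function $\psi$ is \emph{H\"older} if there are $C,\kappa>0$ such that $|\psi(x)-\psi(y)|\le Ce^{-\kappa n}$ whenever $x$ and $y$ share their last $n$ letters.

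For $x$ with $x_0=r$, let $N(x,n)$ be the number of $j\in\{1,\dots,n\}$ such that $x_{-j}=r$, and let
\begin{equation}
\label{eq:f}
f(x)\bydef\E\sup_{n\ge0}\Big(\sum_{i=1}^{N(x,n)}S_{i,r}-\sum_{j=1}^nT_j\Big)\in[0,\infty].
\end{equation}
This is Loynes' formula \cite{Loynes} for the mean waiting time of the current job. A finite word is read as a sequence that ends at coordinate $0$ and is preceded by blanks. With this convention, $\E W_j(\pi)=f(\pi(1)\cdots\pi(j))$. Let $f_{(m)}$ be obtained by restricting the supremum in \eqref{eq:f} to $n\le m$. It is continuous and increases to $f$.

For a shift-invariant probability measure $\nu$, let $\nu(f)\bydef\int f\,d\nu$ and $q_r(\nu)\bydef\nu\{x_0=r\}$.

\begin{lemma}
\label{lm:measures}
For $F\in\F$, we have $J^*(d)=\min_\nu\{\nu(f)+d\cdot q(\nu)\}<\infty$. Almost every sequence of an ergodic minimizer gives an optimal policy, and every limit point of the empirical measures of an optimal policy is a minimizer.
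\end{lemma}

\begin{proof}
The minimum is attained because $f$ is lower semicontinuous, and it is attained at an ergodic measure by the ergodic decomposition. It is finite because a Bernoulli measure $\nu_0$ with $q_r(\nu_0)<\mu_r$ for all $r$ gives stable GI/GI/1 queues with finite second moments. Since $f(x_1\cdots x_j)\le f(\sigma^jx)$, a typical $x$ of an ergodic $\nu$ gives a policy of cost at most $\nu(f)+d\cdot q(\nu)$. Conversely, if $\nu$ is a limit point of the empirical measures of $\pi$, then $J(\pi,d)\ge\nu(f_{(m)})+d\cdot q(\nu)$ for all $m$. Let $m\to\infty$.
\end{proof}

Thus, $J^*$ is concave, and $q(\nu)$ is a supergradient of $J^*$ at $d$ for every minimizer $\nu$. If $J^*$ is differentiable at $d$ along $\one_I$, it follows that every optimal policy sends to $I$ a proportion of the jobs equal to that derivative.

\subsection{Proof of Theorem~\ref{th:periodic}}

In this subsection $F$ is light. We first replace $f$ by a H\"older function. For an integer $H\ge1$, let
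\[
\chi_r^H(n)\bydef(1-1/H)\mu_rn+H .
\]
A word $v$ is \emph{$H$-sparse} if $|v|_r\le\chi^H_r(|v|)$ for all $r$. A sequence is \emph{$H$-regular} if all its factors are $H$-sparse. Let $f^H$ be obtained from \eqref{eq:f} by replacing $N(x,n)$ with $\min\{N(x,n),\lfloor\chi_r^H(n)\rfloor\}$. Then $f_{(H)}\le f^H\le f^{H+1}\le f$, and $f^H=f$ on $H$-regular sequences. Chernoff's bound gives
\begin{equation}
\label{eq:chernoff}
\sum_{m\ge n}\E\Big(\sum_{i\le\chi_r^H(m)}S_{i,r}-\sum_{j\le m}T_j\Big)^+\le C_He^{-\kappa_Hn},
\end{equation}
so $f^H$ is bounded and H\"older, also when blanks are allowed. For a word $v$, let
\[
b^H(v)\bydef\sum_{j=1}^{|v|}f^H(v_1\cdots v_j).
\]
Earlier jobs can only increase $f^H$, so $b^H(vw)\ge b^H(v)+b^H(w)$.

\begin{lemma}
\label{lm:sparse}
For every $K$ there is $H_0$ such that every word $v$ with $b^{H_0}(v)\le K|v|$ is $H_0$-sparse.
\end{lemma}

\begin{proof}
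Otherwise, for every $H$ there is a word $v^{(H)}$ that is not $H$-sparse and satisfies $b^H(v^{(H)})\le K|v^{(H)}|$. Its length exceeds $H$. Some limit point $\nu$ of the empirical measures of these words satisfies $\nu(f)\le K$ and $q_r(\nu)\ge\mu_r$ for some $r$. Hence, some ergodic component $\nu'$ satisfies $\nu'(f)<\infty$ and $q_r(\nu')\ge\mu_r$.

Atkinson's theorem \cite{Atkinson} states that, in an ergodic system, the sums of a centered integrable function almost surely come arbitrarily close to zero infinitely often. Therefore, for $\nu'$-almost every $x$ with $x_0=r$, we have $N(x,n)\ge\mu_rn-1$ for infinitely many $n$. Since $\Var\,T_1+\Var\,S_{1,r}>0$, the central limit theorem gives
\[
\E\Big(\sum_{i\le\lceil\mu_rn-1\rceil}S_{i,r}-\sum_{j\le n}T_j\Big)^+\longrightarrow\infty .
\]
Thus, $f(x)=\infty$ for these $x$, a contradiction.
\end{proof}

For later use, we allow tolls that are only approximately additive. A real function $g$ on words has \emph{defect at most $\eta$} if it vanishes on the empty word and $|g(vw)-g(v)-g(w)|\le\eta$ for all $v,w$. A toll vector defines the function $d(v)\bydef\sum_rd_r|v|_r$, which has defect zero. The sequence $\min_{|v|=n}(b^H+g)(v)-\eta$ is superadditive, so we may define
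\[
J(H,g)\bydef\lim_{n\to\infty}\frac1n\min_{|v|=n}(b^H+g)(v),\qquad
\xi(v)\bydef b^H(v)+g(v)-J(H,g)|v| .
\]

\begin{lemma}
\label{lm:bounded}
For every $K$ there are $C$ and $H_1$ such that the following holds for every $H\ge H_1$ and every $g$ with defect at most $1$ and $\max_{r\in A}|g(r)|\le K$:
\begin{itemize}
\item[i)] $\xi(v)\ge-C$ for all words $v$;
\item[ii)] There is an $H_1$-regular $z\in A^\Z$ such that $\xi(v)\le C$ for all the factors $v$ of $z$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|g(v)|\le(K+1)|v|$ and $0\le\min_{|v|=n}b^H(v)\le n\nu_0(f)$. Hence, for some $K'$ that depends on neither $H$ nor $g$,
\begin{equation}
\label{eq:xi}
|\xi(v)-b^H(v)|\le K'|v|,\qquad \xi(vw)\ge\xi(v)+\xi(w)-1 .
\end{equation}

\emph{Proof of i)}. Let $H_0$ be given by Lemma~\ref{lm:sparse} for $K'+1$, and let $H\ge H_0$. Let $v$ minimize $\xi$ among the words of length at most $n$. If $v=pw$, then \eqref{eq:xi} and minimality give $\xi(p)\le1$ and $\xi(w)\le1$. So all the prefixes and suffixes of $v$ are $H_0$-sparse.

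Let $L_0\bydef2H_0^2/\min_r\mu_r$. If $|v|<L_0$, then $\xi(v)\ge-K'L_0$. Otherwise, $|v|_r\le(1-\frac1{2H_0})\mu_r|v|$ for all $r$. Consequently, any word made of a suffix of $v$, some copies of $v$ and a prefix of $v$ is $2H_0$-sparse. By \eqref{eq:chernoff}, the value of $f^H$ at the $j$-th letter of any copy of $v$ in $v^m$ is at most
\[
f^H(v_1\cdots v_j)+C_{2H_0}e^{-\kappa_{2H_0}j}.
\]
Therefore $(b^H+g)(v^m)\le m\big((b^H+g)(v)+C'\big)$, where $C'$ depends only on $H_0$. Letting $m\to\infty$ gives $\xi(v)\ge-C'$. As $n$ is arbitrary, $\xi\ge-C_0$ with $C_0\bydef\max\{C',K'L_0\}$.

\emph{Proof of ii)}. By Fekete's lemma, for every $n$ there is a word of length $n$ with $\xi\le1$. By \eqref{eq:xi} and \emph{i)}, its factors satisfy $\xi\le 2C_0+3$. Compactness gives $z\in A^\Z$ whose factors satisfy the same bound. Take $C\bydef2C_0+3$. By \eqref{eq:xi} and Lemma~\ref{lm:sparse}, applied to $K'+C$, there is $H_1\ge H_0$ such that $z$ is $H_1$-regular whenever $H\ge H_1$.
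\end{proof}

The next lemma is an approximate version of Ma\~n\'e's lemma from ergodic optimization; see \cite{Bochi}.

\begin{lemma}
\label{lm:mane}
In the setting of Lemma~\ref{lm:bounded}, let $g$ have defect at most $\eta\le1$. There is a function $U:A^\Z\to[-C,0]$, H\"older with constants that depend on $H$ but not on $g$, such that
\[
\Delta(x)\bydef f^H(x)+g(x_0)-J(H,g)+U(x)-U(\sigma^{-1}x)
\]
satisfies $\Delta\ge-\eta$ everywhere and $\limsup_{n\to\infty}\Delta(\sigma^nz)\le3\eta$.
\end{lemma}

\begin{proof}
Write $xv$ for the past $\cdots x_{-1}x_0$ followed by the word $v$, and let
\[
\xi(x;v)\bydef\sum_{j=1}^{|v|}f^H(xv_1\cdots v_j)+g(v)-J(H,g)|v|,\qquad U(x)\bydef\inf_v\xi(x;v),
\]
where $v$ may be empty. By \eqref{eq:chernoff}, $\xi(x;v)-\xi(v)$ is non-negative and bounded, and $\xi(\cdot\,;v)$ is H\"older uniformly in $v$ and $g$. This gives the claims on $U$.

Let $\Delta(x;v)\bydef\xi(x;v)+U(xv)-U(x)$. Since $|\xi(x;vw)-\xi(x;v)-\xi(xv;w)|\le\eta$, we have
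\[
\Delta(x;v)\ge-\eta,\qquad \Delta(x;vw)\ge\Delta(x;v)+\Delta(xv;w)-\eta .
\]
The first inequality gives $\Delta\ge-\eta$. Now choose any $k$ positions $j\le n$, and split $z_1\cdots z_n$ into these $k$ letters and $k+1$ possibly empty words. We obtain
\[
\Delta(z;z_1\cdots z_n)\ge\sum_{j\text{ chosen}}\big(\Delta(\sigma^jz)-3\eta\big)-\eta .
\]
The left-hand side is bounded in $n$ by Lemma~\ref{lm:bounded}. Hence, $\sum_{j\ge1}(\Delta(\sigma^jz)-3\eta)^+<\infty$.
\end{proof}

For a non-empty closed invariant set $X\subseteq A^\Z$, let $p_X(n)$ be the number of its factors of length $n$. By submultiplicativity, $\lambda_X\bydef\lim p_X(n)^{1/n}$ exists and $p_X(n)\ge\lambda_X^n$. The following lemma and its proof are due to Bressaud and Quas \cite{BQ}.

\begin{lemma}
\label{lm:BQ}
For every $n$ there is a periodic sequence whose factors of length $n$ are all factors of $X$, and whose period is at most $n(1+e\,p_X(n)\lambda_X^{-n})=e^{o(n)}$.
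\end{lemma}

\begin{proof}
Consider the graph on the factors of length $n$, with an edge $v\to w$ if $vw$ is a factor of $X$. Suppose that it has no cycle of length at most $k$. Then a path with $k$ vertices has distinct vertices. It is also determined by its set of vertices, since a second ordering would contain a backward edge and close a short cycle. Thus,
\[
\lambda_X^{kn}\le p_X(kn)\le\binom{p_X(n)}k\le\Big(\frac{e\,p_X(n)}k\Big)^k,
\]
that is, $k\le e\,p_X(n)\lambda_X^{-n}$. Concatenate the words along a shortest cycle.
\end{proof}

We now prove Theorem~\ref{th:periodic}. Apply Lemma~\ref{lm:bounded} with $g=d$ and $H\ge H_1$. Since $f\ge f^H$, every policy satisfies $J_n(\pi,d)\ge nJ(H,d)-C$. Since $z$ is $H$-regular, the policy $z_1z_2\cdots$ satisfies $J_n(\pi,d)\le nJ(H,d)+C$. This proves \emph{i)}, and also
\begin{equation}
\label{eq:JH}
J(H,d)=J^*(d)\qquad\text{for all }H\ge H_1 .
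\end{equation}

For \emph{ii)}, take $H=2H_1$, and let $X$ be the set of limit points of $\sigma^nz$ as $n\to\infty$. By Lemma~\ref{lm:mane} with $\eta=0$, the H\"older function $\Delta$ vanishes on $X$. Let $y$ be the periodic sequence of Lemma~\ref{lm:BQ}. Then $\Delta=O(e^{-\kappa n})$ on the orbit of $y$, for some $\kappa>0$.

For large $n$, an $H_1$-sparse word of length $n$ has at most $(1-1/H)\mu_rn$ letters $r$. Splitting a factor of $y$ into such words and a shorter remainder shows that $y$ is $H$-regular. So $f=f^H$ on its orbit, and averaging $\Delta$ over a period gives $J(y,d)\le J^*(d)+O(e^{-\kappa n})$. Take $n=\lceil(\alpha+1)\kappa^{-1}\log L\rceil$. The period of $y$ is $e^{o(n)}$, which is at most $L$ when $L$ is large. \qed

\subsection{Proof of Theorem~\ref{th:tolls}}

\emph{Proof of i)}. We bound from below the gap between the best and the second best periodic candidates. Gap arguments of this kind are used in \cite{BZ}. Here the candidates are vectors of proportions, and there are few of them.

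To a periodic policy, associate the vector $Q\in\mathbb Q^m$ of the proportions that it sends to $I_1,\dots,I_m$. Let $\mathcal Q_L$ be the set of vectors obtained from the policies of finite cost and period at most $L$. It has at most $(L+1)^{m+1}$ elements, at mutual distance at least $L^{-2}$. Let $\beta_L(Q)$ be the least value of $J(\pi,d)$ among those of these policies that have vector $Q$, and let
\[
\Phi_L(t)\bydef\min_{Q\in\mathcal Q_L}\{\beta_L(Q)+Q\cdot t\}.
\]
By Theorem~\ref{th:periodic}, $0\le\Phi_L(t)-\Phi(t)=o(L^{-\alpha})$ for every $t$ and $\alpha$.

For an integer $\alpha>2$, let $E_{\alpha,L}$ be the set of $t$ such that
\[
\big|\beta_L(Q)-\beta_L(Q')+(Q-Q')\cdot t\big|\le L^{-\alpha}\qquad\text{for some }Q\ne Q'\text{ in }\mathcal Q_L .
\]
It is a union of $O(L^{2m+2})$ slabs of width at most $2L^{2-\alpha}$. In a bounded region, it is therefore covered by $O(L^{2m+2+(\alpha-2)(m-1)})$ balls of radius $L^{2-\alpha}$. Summing over $L$ shows that $\limsup_LE_{\alpha,L}$ has dimension at most $m-1+\frac{2m+3}{\alpha-2}$. Hence, $E\bydef\bigcap_\alpha\limsup_LE_{\alpha,L}$ has dimension at most $m-1$.

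Let $t\notin E$. Choose $\alpha$ such that $t\notin E_{\alpha,L}$ for all large $L$, and let $Q_L$ attain $\Phi_L(t)$. For large $L$,
\[
0\le\beta_{L+1}(Q_L)+Q_L\cdot t-\Phi_{L+1}(t)\le\Phi_L(t)-\Phi(t)\le(L+1)^{-\alpha}.
\]
Since $t\notin E_{\alpha,L+1}$, this forces $Q_{L+1}=Q_L$. So $Q_L$ is eventually equal to one rational vector $Q$. Passing to the limit in $\Phi(t')\le\Phi_L(t)+Q\cdot(t'-t)$ shows that $t$ belongs to
\[
D_Q\bydef\arg\max_{t'}\{\Phi(t')-Q\cdot t'\}.
\]
The set $D_Q$ is closed and convex, and $\Phi$ is affine with gradient $Q$ in its interior. Its boundary has dimension at most $m-1$. The closed set $\R^m\setminus\bigcup_{Q\in\mathbb Q^m}\mathrm{int}\,D_Q$ is contained in $E\cup\bigcup_Q\partial D_Q$, so it also has dimension at most $m-1$. The claim on optimal policies follows from the comment after Lemma~\ref{lm:measures}.

\medskip
\emph{Proof of ii)}. Choose $\delta\in(0,1]$ such that
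\begin{equation}
\label{eq:delta}
J^*(d\pm\delta\one_{\{r\}})=J^*(d)\pm\delta q_r\qquad\text{for all }r .
\end{equation}
Take $C$ and $H=H_1$ from Lemma~\ref{lm:bounded} with $K=\|d\|_\infty+1$, and let $\xi$ refer to $g=d$. A word that minimizes $J_n(\cdot,d)$ costs no more than $z_1\cdots z_n$, so it satisfies $\xi\le C$. By superadditivity, its factors $v$ satisfy $\xi(v)\le3C$. On the other hand, Lemma~\ref{lm:bounded} for the tolls $d\pm\delta\one_{\{r\}}$, together with \eqref{eq:JH} and \eqref{eq:delta}, gives $\xi(v)\pm\delta(|v|_r-q_r|v|)\ge-C$. Take $B=4C/\delta$. \qed

\subsection{Proof of Theorem~\ref{th:generic}}

We first show that locking survives when the tolls are replaced by a nearby function with small defect (Lemma~\ref{lm:stable}). We turn this into a criterion for perturbations of the service times (Lemma~\ref{lm:transfer}). We then apply the criterion twice, for openness (Lemma~\ref{lm:open}) and for density (Lemma~\ref{lm:dense}).

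The first step needs the following fact. It is in the spirit of the Sard-type theorems on the Mather quotient~\cite{FFR}.

\begin{lemma}
\label{lm:sard}
Let $\psi:A^\Z\to\R$ be H\"older and let $\gamma>0$. For some $t\in\R/\gamma\Z$, the set
\[
X_t\bydef\{x:\ \psi(\sigma^nx)\equiv t \ (\mathrm{mod}\ \gamma)\text{ for all }n\in\Z\}
\]
is empty.
\end{lemma}

\begin{proof}
Suppose that no $X_t$ is empty, and let $C,\kappa$ be H\"older constants of $\psi$. If $X_t$ and $X_{t'}$ have a common factor of length $n$, then $t$ and $t'$ are at distance at most $Ce^{-\kappa n}$.

For every $t$, choose $m$ such that $p_{X_t}(m)\le(\lambda_{X_t}e^{\kappa/2})^m$, and let $\mathcal W$ be the set of factors of length $m$ of $X_t$. There are countably many pairs $(m,\mathcal W)$, so one pair serves for all $t$ in a set $E$ of positive outer Lebesgue measure.

Let $n$ be a multiple of $m$. For $t\in E$, the factors of length $n$ of $X_t$ belong to $\mathcal W^{n/m}$, and their number is at least $\lambda_{X_t}^n\ge|\mathcal W|^{n/m}e^{-\kappa n/2}$. For some $c>0$ independent of $n$, the set $E$ contains at least $ce^{\kappa n}$ points at mutual distance greater than $Ce^{-\kappa n}$. The corresponding sets of factors are disjoint. Hence $ce^{\kappa n/2}\le1$, which fails for large $n$.
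\end{proof}

From now on, until the end of Lemma~\ref{lm:dense}, $F$ is light and $(F,d)$ is locked at a rational vector $q$ with positive entries. Discrepancy is always taken with respect to $q$. Since some optimal policy is $H_1$-regular, we have $q_r<\mu_r$ for all $r$.

\begin{lemma}
\label{lm:stable}
There are $B\ge1$ and $H_1$ such that, for every $H\ge H_1$, there is $\eta_0>0$ with the following property. If $g$ has defect at most $\eta_0$ and $\max_r|g(r)-d_r|\le\eta_0$, then some $y\in A^\Z$ with discrepancy at most $B$ satisfies
\[
(b^H+g)(y_1\cdots y_n)=nJ(H,g)+O(1).
\]
\end{lemma}

\begin{proof}
Take $\delta$ as in \eqref{eq:delta}, and take $C,H_1$ from Lemma~\ref{lm:bounded} with $K=\|d\|_\infty+1$. Let $B\bydef1+2C/\delta$, which does not depend on $H$. Fix $H\ge H_1$, a letter $r$ and a sign $\pm$.

For $g$ as in the statement, with $\eta_0\le1$, let $z,U,\Delta$ be given by Lemmas~\ref{lm:bounded} and~\ref{lm:mane}. Let $U',\Delta'$ be the corresponding functions for the tolls $d\pm\delta\one_{\{r\}}$, so that $\Delta'\ge0$. Define
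\[
\psi\bydef U'-U,\qquad\Theta_n\bydef\pm\delta\big(|z_1\cdots z_n|_r-q_rn\big)+\psi(\sigma^nz).
\]
We have $|\psi|\le C$. Also, $|g(v)-d(v)|\le2\eta_0|v|$ gives $|J(H,g)-J^*(d)|\le2\eta_0$. Hence, for all $n$ larger than some $n_0$,
\begin{equation}
\label{eq:incr}
\Theta_n-\Theta_{n-1}=(\Delta'-\Delta)(\sigma^nz)+\big(g(z_n)-d_{z_n}\big)+\big(J^*(d)-J(H,g)\big)\ge-7\eta_0 .
\end{equation}
We claim that, if $\eta_0$ is small enough, then
\begin{equation}
\label{eq:barrier}
\Theta_n\ge\Theta_m-\delta\qquad\text{for all }n\ge m\ge n_0 .
\end{equation}

Otherwise, there are counterexamples $g_k$ whose parameters $\eta_0=\epsilon_k$ tend to zero. The functions $\psi_k$ are uniformly bounded and uniformly H\"older, so we may assume that they converge uniformly to a H\"older function $\psi_\infty$. Choose an integer $D\ge2$ with $Dq_r\in\Z$, and let $\gamma\bydef\delta/D$. In the $k$-th counterexample, $\Theta_n\equiv\psi_k(\sigma^nz)$ modulo $\gamma$.

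Fix any $t$. Since $\Theta$ decreases by more than $\delta\ge2\gamma$, for large $k$ it crosses from above an interval $[t_k-\sqrt{\epsilon_k},\,t_k+\sqrt{\epsilon_k}]$ with $t_k\equiv t$ modulo $\gamma$. By \eqref{eq:incr}, it spends at least $2/(7\sqrt{\epsilon_k})-1$ consecutive steps in that interval. Shift $z$ so that the origin is in the middle of these steps, and take a limit point as $k\to\infty$. This gives a point of the set $X_t$ associated with $\psi_\infty$. As $t$ is arbitrary, we contradict Lemma~\ref{lm:sard}. So \eqref{eq:barrier} holds.

Using \eqref{eq:barrier} for all $r$ and both signs, we see that a tail of $z$ has discrepancy at most $(\delta+2C)/\delta=B$. Any limit point $y$ of $\sigma^nz$ as $n\to\infty$ has this discrepancy, and $|\xi|\le C$ on its factors.
\end{proof}

Let $Y\subseteq A^\Z$ be the set of sequences with discrepancy at most $B$. It is non-empty, closed and invariant. Since $q_r<\mu_r$, we can fix $H\ge H_1$ such that all the elements of $Y$ are $H$-regular. Thus, $f^H=f$ on $Y$.

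A word is \emph{admissible} if it is a factor of an element of $Y$. Single letters are admissible because $q$ is positive. A \emph{cutting} of $x\in A^\Z$ is a non-empty set $\C=\{j_1<j_2<\cdots\}$ of positive integers such that the blocks
\[
x_{-j_1+1}\cdots x_0,\qquad x_{-j_2+1}\cdots x_{-j_1},\qquad\dots
\]
are admissible. If $\C$ is finite, the last block is infinite and must be the past of an element of $Y$.

\begin{lemma}
\label{lm:transfer}
Let $F^{(k)}\in\F$, and let $f_k$ be the function \eqref{eq:f} for $F^{(k)}$. Suppose that there are measurable functions $h_k:A^\Z\to(-\infty,\infty]$, vectors $d^{(k)}\to d$, constants $c_k$ and numbers $\eta_k(j)\ge0$ with $\sum_j\eta_k(j)\to0$, such that:
\begin{itemize}
\item[a)] $\nu(f_k)\ge\nu(f^H+h_k)+d^{(k)}\cdot q(\nu)+c_k$ for every invariant $\nu$, with equality if $\nu(Y)=1$;
\item[b)] $\sup_Y|h_k|\to0$;
\item[c)] $h_k(x)\ge h_k(y)-\sum_{j\in\C}\eta_k(j)$ whenever $\C$ is a cutting of $x$, and $y\in Y$ shares its last $j_1$ letters with $x$.
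\end{itemize}
Then, for large $k$, $(F^{(k)},0)$ is locked at $q$ and has an optimal policy with discrepancy at most $B$.
\end{lemma}

\begin{proof}
Fix $k$, and write $h\bydef h_k$ and $\eta\bydef\sum_j\eta_k(j)$. If $x,y\in Y$ share their last $j$ letters, then \emph{c)} with $\C=\{j\}$ gives $|h(x)-h(y)|\le\eta_k(j)$. In particular, $h$ is continuous on $Y$. Cutting into single letters shows that $h$ is bounded below on $A^\Z$.

For each non-empty admissible word $v$, choose $y^v\in Y$ with $y^v_1\cdots y^v_{|v|}=v$, and let $\bar h(v)\bydef\sum_{j=1}^{|v|}h(\sigma^jy^v)$. Another choice of $y^v$ changes this sum by at most $\eta$. Hence,
\begin{equation}
\label{eq:hbar}
|\bar h(vw)-\bar h(v)-\bar h(w)|\le2\eta\qquad\text{if $vw$ is admissible.}
\end{equation}
For an arbitrary word $w$, consider its factorizations into non-empty admissible words $v^{(1)},v^{(2)},\dots$. Let $\ell(w)$ be the least number of factors, let $g_0(w)$ be the least value of $\sum_i(\bar h(v^{(i)})+2\eta)$, and let $g_1\bydef g_0-3\eta\ell$. Concatenating two factorizations, or splitting one factor, gives
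\[
0\le\ell(v)+\ell(w)-\ell(vw)\le1,\qquad0\le g_0(v)+g_0(w)-g_0(vw)\le4\eta .
\]
So $g_1$ has defect at most $4\eta$. By \eqref{eq:hbar}, $g_1(w)=\bar h(w)-\eta$ when $w$ is non-empty and admissible. By \emph{b)}, for large $k$ Lemma~\ref{lm:stable} therefore applies to $g\bydef g_1+d^{(k)}+\zeta$, for all $\zeta\in\R^R$ with $\|\zeta\|_\infty\le\eta_0/2$.

Let $x\in A^\Z$. Split $x_1\cdots x_n$ into $\ell\bydef\ell(x_1\cdots x_n)$ admissible words $v^{(i)}$, and split $\cdots x_{-1}x_0$ into single letters. Apply \emph{c)} at each position $1,\dots,n$, comparing with the appropriate shift of $y^{v^{(i)}}$. The cut at the beginning of each $v^{(i)}$ costs at most $\eta$ in total. The earlier cuts cost at most $\sum_{i\le n}\sum_{j>i}\eta_k(j)=o(n)$. Thus, uniformly in $x$,
\[
\sum_{i=1}^nh(\sigma^ix)\ge\sum_i\bar h(v^{(i)})-\eta\ell-o(n)\ge g_1(x_1\cdots x_n)-o(n).
\]
Also, $\sum_{i\le n}f^H(\sigma^ix)\ge b^H(x_1\cdots x_n)$. Integrating and using \emph{a)}, we get
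\begin{equation}
\label{eq:lower}
\nu(f_k)+\zeta\cdot q(\nu)\ge c_k+J(H,g)\qquad\text{for every invariant }\nu .
\end{equation}

Now let $y\in Y$ be given by Lemma~\ref{lm:stable}, and let $\nu$ be a limit point of its empirical measures. Then $\nu(Y)=1$ and $q(\nu)=q$. Along $y$, the sums of $h$ and of $f^H$ differ by $O(1)$ from $g_1$ and $b^H$, respectively. By continuity on $Y$ and \emph{a)}, $\nu$ attains equality in \eqref{eq:lower}.

By Lemma~\ref{lm:measures}, $q$ is thus a supergradient of the optimal cost of $F^{(k)}$ at every $\zeta$ near $0$. So this cost is affine near $0$ with gradient $q$. For $\zeta=0$, an ergodic component of $\nu$ gives the required policy.
\end{proof}

In the next two proofs we fix the letter $r=x_0$ and omit it from $q_r$, $\mu_r$, $S_{i,r}$ and similar quantities. The symbols $C$ and $\kappa$ now denote positive constants that may change from line to line. They do not depend on the sequences or on the index of the perturbation. At the end, one takes the maximum over $r$ of the numbers $\eta_k(j)$.

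\begin{lemma}
\label{lm:open}
Suppose that $d=0$. For every $F'\in\F$ close enough to $F$, the pair $(F',0)$ is locked at $q$ and has an optimal policy with discrepancy at most $B$.
\end{lemma}

\begin{proof}
It is enough to verify the hypotheses of Lemma~\ref{lm:transfer} for any sequence with $\sum_k\mathrm{dist}(F^{(k)},F)<\infty$. Take $h_k\bydef f_k-f^H$, $d^{(k)}=0$ and $c_k=0$, so that \emph{a)} holds.

Couple the service times $S^{(k)}_i$ and $S_i$ through their quantile functions, independently for each $i$. Let $\bar S_i\bydef S_i+\sum_k|S_i^{(k)}-S_i|$. These variables are i.i.d.\ and square integrable. After discarding finitely many $k$, we have $q\,\E\bar S_1<\theta$ for some $\theta<1$. Define
\[
\tau\bydef\min\Big\{n\ge1:\sum_{i\le qm+B}\bar S_i\le\theta m\text{ for all }m\ge n\Big\},\qquad
Z_n\bydef\sum_{m\ge n}\Big(\theta m-\sum_{j\le m}T_j\Big)^+ .
\]
For i.i.d.\ variables with finite variance, the last time at which the sample mean is farther than a given distance from the mean has finite expectation \cite{BK}. Hence $\E\tau<\infty$. By Chernoff's bound, $\E Z_n\le Ce^{-\kappa n}$.

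Let $X_m(x)\bydef\sum_{i\le N(x,m)}S^{(k)}_i-\sum_{j\le m}T_j$. For $y\in Y$,
\begin{equation}
\label{eq:dom}
X_m(y)\le\tau\quad\text{if }m\le\tau,\qquad\qquad X_m(y)\le Z_n\quad\text{if }m\ge\max\{\tau,n\}.
\end{equation}
So the truncations $(f_k)_{(m)}$ converge to $f_k$ uniformly in $k$ and on $Y$. For fixed $m$, $(f_k)_{(m)}\to f_{(m)}$ uniformly on $A^\Z$ as $k\to\infty$. Finally, $f^H\le f_{(m)}+Ce^{-\kappa m}$ everywhere, and $f^H=f$ on $Y$. Therefore, for some $\epsilon_k\to0$,
\begin{equation}
\label{eq:eps}
h_k\ge-\epsilon_k\ \text{ on }A^\Z,\qquad|h_k|\le\epsilon_k\ \text{ on }Y .
\end{equation}
This gives \emph{b)}.

Let $x,\C,y$ be as in \emph{c)}. Let $c\bydef|\C\cap[1,2\tau]|$ and $D\bydef\lceil3B/q\rceil c$. Both depend only on the service times. We claim that
\begin{equation}
\label{eq:claim}
f_k(y)\le f_k(x)+\E D+\E Z_{j_1}.
\end{equation}
By \eqref{eq:dom}, $\sup_mX_m(y)\le M+Z_{j_1}$, where $M$ is the maximum of $X_m(y)$ over $0\le m<\max\{\tau,j_1\}$. Condition on the service times. There are three cases.
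\begin{itemize}
\item If $\tau\le j_1$, all the terms of $M$ are also terms for $x$, so $M\le\sup_mX_m(x)$.
\item If $\tau>j_1$ and $D>\tau$, then $M\le\tau<D$.
\item If $\tau>j_1$ and $D\le\tau$, then $c\ge1$. For $m<\tau$, the $m+D$ letters preceding $x_0$ split into at most $c+1$ admissible words. Hence,
\[
N(x,m+D)\ge q(m+D)-B(c+1)\ge qm+B\ge N(y,m).
\]
It follows that
\[
X_{m+D}(x)\ge\Big(\sum_{i\le N(y,m)}S_i^{(k)}-\sum_{j=D+1}^{D+m}T_j\Big)-\sum_{j\le D}T_j .
\]
The maximum of the bracket over $m<\tau$ has the same conditional distribution as $M$, and the last sum has conditional mean $D$.
\end{itemize}
This proves \eqref{eq:claim}. Since $f^H$ is H\"older, we get $h_k(x)\ge h_k(y)-\sum_{j\in\C}\omega(j)$, where
\[
\omega(j)\bydef C\Pr(2\tau\ge j)+Ce^{-\kappa j}
\]
is summable and does not depend on $k$. Choose $m_k\to\infty$ with $m_k\epsilon_k\to0$. Let $\eta_k(j)\bydef2\epsilon_k$ for $j\le m_k$, and $\eta_k(j)\bydef\omega(j)$ for $j>m_k$. Then \emph{c)} follows from \eqref{eq:eps} if $j_1\le m_k$, and from the last bound otherwise.
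\end{proof}

We now replace positive tolls with rare long jobs. Assume that $d_r>0$ for all $r$, and let
\begin{equation}
\label{eq:V}
a_r\bydef\frac1{q_r}-\frac1{\mu_r}>0,\qquad V_r\bydef2d_r\Big(\frac1{a_r}+\frac1{q_ra_r^2}\Big)^{-1}\le\frac{2d_r}{q_r}.
\end{equation}
For a large integer $s$, let $F^{(s)}_r$ be the distribution of $S_{1,r}+G$. Here $G$ is independent of $S_{1,r}$, equals $s$ with probability $V_r/s^2$, and equals $0$ otherwise. Then $F^{(s)}$ is light and $\mathrm{dist}(F^{(s)},F)\le\max_r\sqrt{V_r}$.

\begin{lemma}
\label{lm:dense}
For all large $s$, the pair $(F^{(s)},0)$ is locked at $q$.
\end{lemma}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lm:transfer}, with $s$ in place of $k$.

\medskip
\emph{Step 1: the equivalent toll.}
Let $\epsilon\bydef V/s^2$. Let $G_1,G_2,\dots$ be copies of $G$, independent of each other and of everything else, and let $\Gamma_n\bydef G_1+\dots+G_n$. Let $n^*$ be the first maximizer of $\Gamma_n-na$ over $n\ge0$, and let $P_n\bydef\Pr(n^*=n)$. Spitzer's identities \cite{Spitzer} state that
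\[
\Psi\bydef\E(\Gamma_{n^*}-n^*a)=\sum_{n\ge1}\frac1n\E(\Gamma_n-na)^+,\qquad \E n^*=\sum_{n\ge1}\Pr(\Gamma_n>na).
\]
The events $\{\Gamma_n=s\}$ contribute $\sum_{n<s/a}\epsilon(1-\epsilon)^{n-1}(s-na)$ to the first series and $\sum_{n<s/a}n\epsilon(1-\epsilon)^{n-1}$ to the second. For $i\ge2$, the events $\{\Gamma_n=is\}$ contribute at most $Cis(e\epsilon s/a)^i$ to either series, and these terms add up to $O(1/s)$. Hence, $\Psi\to V/(2a)$ and $\E n^*\to V/(2a^2)$. By \eqref{eq:V},
\[
d^{(s)}_r\bydef\Psi+\E n^*/q\ \longrightarrow\ d_r .
\]

\emph{Step 2: the function $h_s$ and condition a).}
If $r$ occurs only finitely often in the past of $x$, let $h_s(x)\bydef\infty$. These sequences are negligible for every invariant measure. Otherwise, let $0=t_0<t_1<\cdots$ be the integers $t\ge0$ with $x_{-t}=r$, and let
\[
X_n\bydef\sum_{i\le n}S_i-\sum_{j\le t_n}T_j,\qquad M_n\bydef\sup_{m\ge n}X_m .
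\]
Since $\Gamma$ is non-decreasing, $f_s(x)=\E\sup_n(\Gamma_n+X_n)=\E\sup_n(\Gamma_n+M_n)$. Also, $\E M_n=n/\mu-t_n+f(\sigma^{-t_n}x)$. Define
\begin{align*}
\varphi(x)&\bydef\Psi+\sum_{n\ge0}P_n\Big(\frac nq-t_n+f^H(\sigma^{-t_n}x)\Big)\in[-\infty,\infty),\qquad h_s\bydef f_s-\varphi,\\
\rho(x)&\bydef\sup_n(\Gamma_n+M_n)-(\Gamma_{n^*}+M_{n^*})\ge0 .
\end{align*}
We only use $\rho(x)$ when $h_s(x)<\infty$, in which case all its terms are integrable. Since $n^*$ is independent of $(M_n)$, the expectation of $\Gamma_{n^*}+M_{n^*}$ equals $\varphi(x)$ with $f$ in place of $f^H$. Therefore, $h_s\ge0$ everywhere, and where it is finite,
\begin{equation}
\label{eq:rho}
h_s(x)\ge\E\rho(x),\qquad\text{with equality if }x\in Y .
\end{equation}

Let $\nu$ be invariant. The map $x\mapsto\sigma^{-t_n}x$ preserves the restriction of $\nu$ to $\{x_0=r\}$. By Kac's formula, $\int_{x_0=r}t_n\,d\nu=n\,\nu\{r\text{ occurs in }x\}\le n$, with equality if $\nu(Y)=1$. Thus,
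\[
\int_{x_0=r}\varphi\,d\nu\ge d_r^{(s)}q_r(\nu)-\E n^*+\int_{x_0=r}f^H\,d\nu ,
\]
again with equality if $\nu(Y)=1$. Summing over $r$ gives \emph{a)}.

\medskip
\emph{Step 3: the remote past.}
Let $L\bydef\lceil s^{1.01}\rceil$. For $B\le B'\le3Bs^{0.55}$, call $y$ \emph{$B'$-tame} if $y_0=r$ and $|N(y,m)-qm|\le B'$ for all $m$. In this case $|t_n-n/q|\le B'/q$. We claim that, if $y$ is tame and shares its last $j\ge L$ letters with $x$, then
\begin{equation}
\label{eq:local}
h_s(x)\ge h_s(y)-Cs^2e^{-\kappa j/s}.
\end{equation}

We have $\log\E e^{(S_1+G_1)/s}=1/(\mu s)+O(s^{-2})$, $\log\E e^{-T_1/s}=-1/s+O(s^{-2})$ and $q<\mu$. So Chernoff's bound with parameter $1/s$ gives
\begin{equation}
\label{eq:tails}
\E\exp\Big(\frac1s\sum_{i\le N(y,m)}(S_i+G_i)-\frac1s\sum_{l\le m}T_l\Big)\le Ce^{-\kappa m/s},\qquad P_n\le\Pr(\Gamma_n\ge na/4)\le e^{-\kappa n/s}.
\end{equation}
In particular, $h_s(y)<\infty$. The terms with $m<j$ in \eqref{eq:f} are the same for $x$ and $y$. Summing the first bound over $m\ge j$ and using $u^+\le se^{u/s}$, we get $f_s(x)\ge f_s(y)-Cs^2e^{-\kappa j/s}$.

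Now compare the brackets that define $\varphi(x)$ and $\varphi(y)$. If $t_n(y)\le j/2$, then $t_n(x)=t_n(y)$, and the brackets differ by at most $Ce^{-\kappa j}$. Otherwise $n\ge qj/4$, and the bracket for $x$ exceeds the one for $y$ by at most $t_n(y)+C\le Cn$. By \eqref{eq:tails}, $\varphi(x)\le\varphi(y)+Cs^2e^{-\kappa j/s}$. This proves \eqref{eq:local}.

\medskip
\emph{Step 4: the remainder on tame sequences.}
We claim that, if $x$ and $y$ are $B'$-tame, then
\begin{equation}
\label{eq:tame}
\E\rho(y)\le Cs^{-0.79},\qquad|\E\rho(x)-\E\rho(y)|\le CB's^{-1.38}.
\end{equation}
Use the same variables $S_i,T_j,G_i$ for both sequences. Let $\Omega$ be the event that, for both of them,
\begin{gather*}
|X_n+na|\le s^{0.6}\ \text{ for }n\le2L,\qquad T_j\le s^{0.01}\ \text{ for }j\le3L/q,\\
X_n\le-3na/4\ \text{ and }\ \Gamma_n\le na/4\ \text{ for }n\ge L .
\end{gather*}
Since $\E X_n=-na+O(s^{0.55})$, Bernstein's inequality, the exponential moment of $T_1$ and \eqref{eq:tails} show that $\Pr(\Omega^c)$ decays faster than any power of $s$. Moreover, $\rho\le\sup_n(\Gamma_n+X_n)+\sum_{j\le t_{n^*}}T_j$, so $\E\rho^2$ is at most polynomial in $s$ by \eqref{eq:tails}. By the Cauchy--Schwarz inequality, $\Omega^c$ is negligible in \eqref{eq:tame}.

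On $\Omega$, for $n\le L$, the supremum that defines $M_n$ is attained at some $m\le2L$, and $|M_n+na|\le s^{0.6}$. For $n\ge L$, both $\Gamma_n+M_n$ and $\Gamma_n-na$ are negative. Since $M_n$ is non-increasing, the set
\[
\mathcal N\bydef\{0\}\cup\{1\le n<L:\ G_n=s\}
\]
contains $n^*$ and a maximizer of $\Gamma_n+M_n$. Consequently, on $\Omega$,
\[
\rho(y)\le2s^{0.6},\qquad|\rho(x)-\rho(y)|\le2\max_{m\le2L}|X_m(x)-X_m(y)|\le\frac{4B'}q\,s^{0.01}.
\]
Furthermore, $\rho(x)=\rho(y)=0$ on $\Omega$ unless two distinct elements of $\mathcal N$ have values of $\Gamma_n-na$ within $2s^{0.6}$ of each other. The difference $l$ of two such elements satisfies $\mathrm{dist}(la,s\Z)\le2s^{0.6}$, and at most $Cs^{0.61}$ integers $1\le l\le L$ do so. By a union bound, this event has probability at most
\[
(1+\epsilon L)\,\epsilon\,Cs^{0.61}\le Cs^{-1.39}.
\]
This proves \eqref{eq:tame}.

\medskip
\emph{Step 5: conditions b) and c).}
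Condition \emph{b)} follows from \eqref{eq:rho} and \eqref{eq:tame}. Let $x,\C,y$ be as in \emph{c)}, and let $c\bydef|\C\cap[1,L]|$.
\begin{itemize}
\item If $c=0$, apply \eqref{eq:local} with $j=j_1$.
\item If $c>s^{0.55}$, then $h_s(x)\ge0\ge h_s(y)-Cs^{-0.79}\ge h_s(y)-Ccs^{-1.34}$.
\item If $1\le c\le s^{0.55}$, let $\tilde x$ consist of the past of an element of $Y$ followed by the last $L$ letters of $x$. Its past splits into at most $c+2$ blocks of discrepancy at most $B$, so $\tilde x$ is $3Bc$-tame. By \eqref{eq:local}, \eqref{eq:rho} and \eqref{eq:tame},
\[
h_s(x)\ge\E\rho(\tilde x)-Cs^2e^{-\kappa L/s}\ge h_s(y)-Ccs^{-1.38}.
\]
\end{itemize}
Thus, \emph{c)} holds with $\eta_s(j)\bydef Cs^{-1.34}$ for $j\le L$ and $\eta_s(j)\bydef Cs^2e^{-\kappa j/s}$ for $j>L$. These numbers add up to $O(s^{-0.33})$.
\end{proof}

We can now prove Theorem~\ref{th:generic}. Let $\mathcal U$ be the set of $F\in\F$ with the following property: there is a rational $q$ such that, for all $F'$ near $F$, the pair $(F',0)$ is locked at $q$ and has an optimal policy with bounded discrepancy. This set is open, and it remains to show that it is dense.

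The light $F$ whose components all have unbounded support are dense in $\F$: truncate the service times and add a small independent exponential variable. Fix such an $F$. Among any $R+1$ consecutive jobs, two join the same queue. Hence,
\[
J^*(0)\ge\frac1{R+1}\min_r\E(S_{1,r}-T_1-\dots-T_R)^+>0 .
\]

We claim that every minimizer $\nu$ for $d=0$ uses every queue. Suppose that $q_r(\nu)=0$, and redirect each job to queue $r$ independently with probability $\epsilon$. The other jobs do not wait longer than before. So the new cost is at most $(1-\epsilon)J^*(0)+\epsilon w(\epsilon)$, where $w(\epsilon)$ is the mean waiting time at queue $r$. Under the monotone coupling in $\epsilon$, dominated convergence gives $w(\epsilon)\to0$ as $\epsilon\to0$. The new cost is then smaller than $J^*(0)$, a contradiction.

By lower semicontinuity, limits of minimizers as $d\to0$ are minimizers for $d=0$. Hence, there is $q_{\min}>0$ such that, for all small $d$, every minimizer satisfies $q_r(\nu)\ge q_{\min}$ for all $r$.

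By Theorem~\ref{th:tolls}, there are arbitrarily small $d$ with positive entries such that $(F,d)$ is locked at a rational vector $q$. The entries of $q$ are at least $q_{\min}$. By Lemma~\ref{lm:dense}, $(F^{(s)},0)$ is locked at $q$ for large $s$. Since $F^{(s)}$ is light, we may apply Lemma~\ref{lm:open} with $F^{(s)}$ in place of $F$, and obtain $F^{(s)}\in\mathcal U$. Finally, \eqref{eq:V} gives
\[
\mathrm{dist}(F^{(s)},F)\le\sqrt{2\|d\|_\infty/q_{\min}},
\]
which can be made arbitrarily small. \qed

\section{Conclusions}
\label{sec:concl}

For any finite number of non-observable queues with light-tailed renewal arrivals, the optimal routing proportions are rational and locally constant in two senses. This holds for almost all tolls when the service times are light, and for an open and dense set of finite-variance service-time distributions when there are no tolls. In these cases, the rationality assumption of \cite{AGN} entails no loss of optimality. The restriction to periods at most $L$ entails, for light service times, a loss smaller than any power of $1/L$.

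Two questions remain open. We do not know whether a periodic policy is exactly optimal in a generic system with $R\ge3$ queues. We also do not know whether, with no tolls, locking holds for almost all service rates within a fixed parametric family such as the exponential one. Theorem~\ref{th:generic} does not settle this, because its perturbations leave the family.

\end{document}
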